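\documentclass{article}

\usepackage[numbers,square]{natbib}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Var}{\mathop{\mathrm{Var}}\nolimits}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}
\title{A direct proof of the Gumbel law for the maximum of the Gaussian $1/f^{\alpha}$-noise with $\alpha<1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Kabluchko's theorem that the normalized maximum of the Gaussian $1/f^{\alpha}$-noise with $\alpha<1$ has a Gumbel limit. We show that its distribution function asymptotically solves the equation $G'(z)=e^{-z}G(z)$. The spectrum has to be regularly varying but need not be monotone, and the convergence holds in total variation.
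\end{abstract}

\section{Introduction and statement of the result}\label{sec:main}
A random signal is called a $1/f^{\alpha}$-noise if the power it carries at frequency $f$ behaves like $f^{-\alpha}$. Maxima of such signals have been studied in physics, see~\cite{gyorgyi}, and \citet{kabluchko} proved a Gumbel limit theorem for them in the Gaussian case with $\alpha<1$. The purpose of this note is to prove his theorem directly, without using any result of extreme value theory.

The model is the random trigonometric polynomial
\begin{equation}\label{eq:X}
X_n(t)=\sum_{k=1}^n \sqrt{R(k)}\,\bigl(U_k\sin (kt)+V_k\cos (kt)\bigr),\qquad t\in[-\pi,\pi],
\end{equation}
with independent standard Gaussian coefficients $U_k,V_k$. Its variance at each point is $\sigma_n^2=\sum_{k=1}^nR(k)$.

\begin{theorem}\label{theo:main}
Suppose that $R:(0,\infty)\to[0,\infty)$ is regularly varying at $+\infty$ with index $-\alpha$, where $-\infty<\alpha<1$, and put $c=2\pi^2\frac{1-\alpha}{3-\alpha}$. Then the distribution functions
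\[
G_n(z)=\P\left[\frac1{\sigma_n}\sup_{t\in[-\pi,\pi]}X_n(t)\le \sqrt{2\log n}+\frac1{\sqrt{2\log n}}\left(\log\frac{\sqrt c}{\sqrt2\pi}+z\right)\right]
\]
satisfy $\lim_{n\to\infty}G_n(z)=e^{-e^{-z}}$ for every $z\in\R$. Moreover, the corresponding laws converge in total variation.
\end{theorem}

\begin{example}
In~\cite{kabluchko}, convergence in distribution is proved under the further assumption that $R$ is eventually monotone. The function $R(t)=t^{-\alpha}(1+\cos(\pi t)/\log(e+t))$, $\alpha<1$, violates that assumption but is covered by Theorem~\ref{theo:main}.
\end{example}

\begin{remark}
The proof in~\cite{kabluchko}, which is the only earlier one we know, estimates the covariance by Abel summation and Potter's bound and then invokes a limit theorem of \citet{seleznjev}. That theorem extends to sequences of processes the classical result~\cite[Thm.~8.2.7]{leadbetter}, whose proof requires exact tail asymptotics on a fixed interval, a discretization of time, a splitting into blocks and the normal comparison lemma. The same scheme is used in recent work, for example in~\cite[Sec.~3.1]{beliaev}. None of these steps occurs below, and no second moment of a number of exceedances is needed. Besides three basic properties of regularly varying functions, we quote only textbook real analysis.
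\end{remark}

In what follows $n$ is sufficiently large; in particular, $R(n-1)$ and $R(n)$ are positive. The letter $C$ stands for constants depending only on $R$, and ``with high probability'' means with probability tending to $1$ as $n\to\infty$.

\section{Method of the proof}\label{sec:method}
Condition the noise to have a critical point of height $u$ at the origin. Up to an asymptotically explicit factor, the density of the maximum at $u$ is the probability that the conditioned noise never exceeds $u$. We will see that the conditioning hardly changes this probability. This gives $G_n'(z)=e^{-z}G_n(z)+o(1)$, and one integration yields the Gumbel law.

The ingredients have well-known precedents. The conditioned process is a Slepian model; see~\cite{lindgren}. Comparing a process with its conditioned version is the idea behind the coupling form of the Chen--Stein method. It was applied to Gaussian exceedances by \citet{holst} and, in the work closest to ours, to high local maxima of the Bargmann--Fock field by \citet{beliaev}. Those papers approximate the law of a number of points, whereas we only have to compare two suprema. Conditioning on the position of the maximum also gives a local limit theorem for the discrete Gaussian free field~\cite[Sec.~12.5]{biskup}. Controlling dependence through the $L^2$-norm of the covariance goes back to \citet{berman}.

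Put $p_k=R(k)/\sigma_n^2$ and regard $I=[-\pi n,\pi n)$ as a circle. Suppressing the index $n$, define
\[
\xi(t)=\frac1{\sigma_n}X_n\Bigl(\frac tn\Bigr),\qquad
\rho(t)=\sum_{k=1}^np_k\cos\frac{kt}n,\qquad
\omega_n^2=\sum_{k=1}^np_k\frac{k^2}{n^2}.
\]
The process $\xi$ is stationary on $I$ with covariance $\rho$. Maxima of functions are always taken over $I$. The variables $\xi(t)$ and $\xi'(t)$ are independent, with variances $1$ and $\omega_n^2=-\rho''(0)$. Let
\begin{equation}\label{eq:eta}
Z(t)=\xi(t)-\xi(0)\rho(t)+\frac{\xi'(0)}{\omega_n^2}\rho'(t),\qquad \eta_u(t)=Z(t)+u\rho(t).
\end{equation}
Then $Z(0)=Z'(0)=0$. Since $\E[\xi(t)\xi'(0)]=-\rho'(t)$, the process $Z$ is uncorrelated with, and so independent of, the pair $(\xi(0),\xi'(0))$. Thus $\eta_u$ has the law of $\xi$ given $\xi(0)=u$ and $\xi'(0)=0$. This independence and the inequality $k/n\le1$ give
\begin{equation}\label{eq:var}
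\Var Z^{(j)}(t)\le\Var\xi^{(j)}(t)\le1,\qquad |\rho^{(j)}(t)|\le1,\qquad j=0,1,2,\dots
\end{equation}

The next identity is an instance of a formula of Aza\"is and Wschebor~\cite[Thm.~3]{azais}; see also~\cite{diebolt}. In our setting it is just a change of variables, so we include the proof.

\begin{lemma}\label{lem:density}
The random variable $\max\xi$ has the density
\[
u\mapsto \frac n{\omega_n}\,e^{-u^2/2}\;\E\Bigl[\,|\eta_u''(0)|\,\mathbf 1_{\{\max\eta_u\le u\}}\Bigr].
\]
\end{lemma}

\begin{proof}
View $\xi$ as a standard Gaussian vector, with density $\varphi$, in the Euclidean space $\HH$ whose orthonormal basis consists of the functions $\sqrt{p_k}\sin(kt/n)$ and $\sqrt{p_k}\cos(kt/n)$ with $p_k>0$.

Almost every $x\in\HH$ attains its maximum at only one point of $I$. Indeed, the convex function $x\mapsto\max x$ is differentiable almost everywhere, and evaluation at any maximizer of $x$ is a subgradient at $x$. Distinct points of $I$ give distinct evaluation functionals because $p_{n-1},p_n>0$.

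Let $\HH_0=\{h\in\HH:h'(0)=0\}$ and consider the map $(s,h)\mapsto h(\cdot-s)$ from $I\times\HH_0$ to $\HH$. Shifts are isometries of $\HH$, so the absolute value of its Jacobian is the distance from $h'$ to the hyperplane $\HH_0$. This equals $|h''(0)|/\omega_n$, since the functional $x\mapsto x'(0)$ has norm $\omega_n$. For a Borel set $B\subset\R$ let $A=\{h\in\HH_0:\max h=h(0)\in B\}$. The map sends $I\times A$ onto $\{x:\max x\in B\}$, and each such $x$ has as many preimages in $I\times A$ as it has maximizers. The change of variables formula with multiplicities~\cite[Sec.~3.3]{evans} therefore gives
\[
\P[\max\xi\in B]=2\pi n\int_A\frac{|h''(0)|}{\omega_n}\,\varphi(h)\,dh.
\]
On $\HH_0$, the function $\sqrt{2\pi}\,\varphi$ is the density of the orthogonal projection of $\xi$, which is $\xi+\xi'(0)\rho'/\omega_n^2=Z+\xi(0)\rho$. It remains to condition on the value $u$ of $\xi(0)$, which is standard Gaussian and independent of $Z$.
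\end{proof}

\section{Consequences of regular variation}\label{sec:reg_var}
The hypothesis on $R$ means that $R$ is measurable, eventually positive, and $R(\lambda x)/R(x)\to\lambda^{-\alpha}$ as $x\to\infty$ for each $\lambda>0$. We use three standard facts~\cite[Thm.~1.2.1, Props.~1.3.6 and~1.5.8]{bingham}: this convergence is locally uniform in $\lambda\in(0,\infty)$, and
\begin{equation}\label{eq:karamata}
R(n)=n^{-\alpha+o(1)},\qquad \sigma_n^2\sim\frac{nR(n)}{1-\alpha},\qquad n\to\infty.
\end{equation}
The last relation is Karamata's theorem applied to $R(\lceil x\rceil)$. Define the positive constants
\[
\omega=\sqrt{\frac{1-\alpha}{3-\alpha}}=\frac{\sqrt c}{\sqrt2\pi},\qquad \eps=\frac{\min(1,1-\alpha)}7.
\]

\begin{lemma}\label{lem:cov}
We have $\omega_n\to\omega$. Furthermore, there are $T\ge1$ and $\kappa>0$ such that for all large $n$,
\begin{enumerate}
\item[(a)] $p_k\le n^{-6\eps}$ for $1\le k\le n$;
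\item[(b)] $|\rho(t)|\le\eps/2$ for $T\le|t|\le\pi n$;
\item[(c)] $1-\rho(t)\ge\kappa t^2$ for $|t|\le T$.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:karamata}, $\max_{k\le n}R(k)\le n^{\max(0,-\alpha)+o(1)}$ and $\sigma_n^2=n^{1-\alpha+o(1)}$. This gives~(a).

By~\eqref{eq:karamata} and local uniformity, the probability densities $f_n(x)=np_{\lceil nx\rceil}$ on $(0,1]$ converge pointwise to the probability density $f(x)=(1-\alpha)x^{-\alpha}$. By Scheff\'e's lemma they converge in $L^1$. Hence, for $0<b\le1$,
\begin{equation}\label{eq:moment}
\sum_{k\le bn}p_k\frac{k^2}{n^2}\to\int_0^bx^2f(x)\,dx=\omega^2b^{3-\alpha}.
\end{equation}
The case $b=1$ says that $\omega_n\to\omega$. Next, for $0<|t|\le\pi n$,
\[
\hat f_n(t):=\int_0^1e^{itx}f_n(x)\,dx=\frac{1-e^{-it/n}}{it/n}\sum_{k=1}^np_ke^{ikt/n},
\]
and the fraction has modulus at least $2/\pi$. So $|\rho(t)|\le\frac\pi2(|\hat f(t)|+\|f_n-f\|_1)$, and the Riemann--Lebesgue lemma provides a $T\ge1$ for which (b) holds. Finally, $1-\cos y\ge y^2/3$ for $|y|\le1$. Thus $1-\rho(t)\ge\frac{t^2}3\sum_{k\le n/T}p_kk^2/n^2$ for $|t|\le T$, and (c) follows from~\eqref{eq:moment} with $b=1/T$.
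\end{proof}

\section{Proof of the main result}\label{sec:proof}
Write $a=\sqrt{2\log n}$ and $u=a+(z+\log\omega)/a$, so that $G_n(z)=\P[\max\xi\le u]$. We first show that for fixed $z\in\R$, with high probability,
\begin{equation}\label{eq:sandwich}
\max\xi\le u-n^{-\eps}\quad\Longrightarrow\quad\max\eta_u\le u\quad\Longrightarrow\quad\max\xi\le u+n^{-\eps}.
\end{equation}
Call a point $t\in I$ \emph{high} if $\xi(t)>(1-\eps)u$, and \emph{low} otherwise. Both implications follow once we know that $\eta_u\le u$ at all low points and $|\eta_u-\xi|\le n^{-\eps}$ at all high points.

Note that $u\to\infty$ and $e^{u^2/2}=n^{1+o(1)}$. The variable $|\xi(0)|+|\xi'(0)|/\omega_n^2$ has bounded mean, so it is at most $\eps u/2$ with high probability. In that case~\eqref{eq:eta} gives
\begin{equation}\label{eq:diff}
|\eta_u-\xi|\le u|\rho|+\frac{\eps u}2\max(|\rho|,|\rho'|)\quad\text{everywhere on } I.
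\end{equation}

Consider the low points. If $t$ is low and $|t|\ge T$, then $\eta_u(t)\le\xi(t)+\eps u\le u$ by~\eqref{eq:diff}, \eqref{eq:var} and Lemma~\ref{lem:cov}(b). On $[-T,T]$ the function $|Z''|$ is bounded by $Q=|Z''(0)|+\int_{-T}^T|Z'''(s)|\,ds$, and $\E Q\le1+2T$ by~\eqref{eq:var}. Hence $Q\le\kappa u$ with high probability. Then $Z(0)=Z'(0)=0$ and Lemma~\ref{lem:cov}(c) imply
\[
\eta_u(t)-u=Z(t)-u(1-\rho(t))\le(Q-\kappa u)t^2\le0,\qquad |t|\le T.
\]

We turn to the high points and show that $w=\rho^2+(\rho')^2$ is small at all of them. By Parseval's identity and Lemma~\ref{lem:cov}(a),
\[
\int_I(\rho^{(j)})^2\,dt\le\pi n\sum_{k=1}^np_k^2\le\pi n^{1-6\eps},\qquad j=0,1,2.
\]
As $|w'|\le\rho^2+2(\rho')^2+(\rho'')^2$, we get $\int_I(w+|w'|)\,dt\le Cn^{1-6\eps}$. A smooth function on $I$ is at most its value at $0$ plus its total variation, and $w(0)=1$. Therefore
\[
W:=\max\bigl(we^{u(\xi-u)}\bigr)\le e^{u(\xi(0)-u)}+\int_I\bigl(|w'|+uw|\xi'|\bigr)e^{u(\xi-u)}\,dt.
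\]
Here $\E e^{u(\xi(t)-u)}=e^{-u^2/2}$, while $\xi'(t)$ is independent of $\xi(t)$ and $\E|\xi'(t)|\le1$. It follows that
\[
\E W\le e^{-u^2/2}\bigl(1+Cun^{1-6\eps}\bigr)=n^{-6\eps+o(1)},
\]
so $W\le n^{-5\eps}$ with high probability. Then $w\le We^{\eps u^2}\le n^{-3\eps+o(1)}$ at all high points, and~\eqref{eq:diff} gives $|\eta_u-\xi|\le2u\sqrt w\le n^{-\eps}$ there. This proves~\eqref{eq:sandwich}.

Now we derive the differential equation. For every $z\in\R$ we have $\eta_u''(0)=Z''(0)-u\omega_n^2$ and $n\omega e^{-u^2/2}=e^{-z}e^{-(u-a)^2/2}$. By Lemma~\ref{lem:density}, $G_n$ has the density
\begin{equation}\label{eq:g}
g_n(z)=e^{-z}\,e^{-(u-a)^2/2}\;\E\left[\frac{|u\omega_n^2-Z''(0)|}{a\,\omega\,\omega_n}\,\mathbf 1_{\{\max\eta_u\le u\}}\right].
\end{equation}
Since $\E|Z''(0)|\le1$, $\omega_n\to\omega$ and $|u|e^{-(u-a)^2/2}\le a+1$, we obtain
\begin{equation}\label{eq:bound}
g_n(z)\le Ce^{-z}\quad\text{for all } z\in\R.
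\end{equation}
Fix $z$ again. By~\eqref{eq:sandwich},
\[
G_n(z-an^{-\eps})-o(1)\le\P[\max\eta_u\le u]\le G_n(z+an^{-\eps})+o(1),
\]
and by~\eqref{eq:bound} both outer terms are $G_n(z)+o(1)$. In~\eqref{eq:g}, the fraction tends to $1$ in $L^1$ and $u-a\to0$. Consequently,
\begin{equation}\label{eq:ode}
g_n(z)-e^{-z}G_n(z)\to0\quad\text{for every } z\in\R.
\end{equation}

It remains to integrate. The function $y\mapsto e^{e^{-y}}G_n(y)$ is locally absolutely continuous and tends to $1$ as $y\to+\infty$, so
\[
1-e^{e^{-z}}G_n(z)=\int_z^\infty e^{e^{-y}}\bigl(g_n(y)-e^{-y}G_n(y)\bigr)\,dy.
\]
The integral tends to $0$ by~\eqref{eq:bound}, \eqref{eq:ode} and dominated convergence. Thus $G_n(z)\to e^{-e^{-z}}$. Inserting this into~\eqref{eq:ode} shows that $g_n(z)\to e^{-z}e^{-e^{-z}}$ for every $z$, and Scheff\'e's lemma gives convergence in total variation. Theorem~\ref{theo:main} is proved. \qed

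\end{document}
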